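\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\AG}{\mathcal{A}_{\mathbb{G}}}
\newcommand{\Rr}{{\mathbb{R}_0}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\aui}{$A_{\mathrm{u.i.}}$}

\begin{document}

\title[Wealth ratios and defaultable assets]{Wealth ratios and optimal investment\\ in defaultable assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Di Nunno and Sjursen characterized the locally optimal portfolios in a market with default, under arbitrary information, by the martingale property of a process $M_\pi$. We derive their criterion from one algebraic formula for the ratio of two terminal wealths. No forward integral is differentiated and no portfolio is approximated by elementary ones. With the definitions read as specified in the text (in particular, forward integrals converge uniformly in time), we obtain necessity, and sufficiency for elementary perturbations, under the original hypotheses. Sufficiency for all bounded perturbations is false as printed. We prove it, for every increasing differentiable utility, under two further hypotheses that the original proof uses tacitly: forward and It\^o integrals against $M_\pi$ agree, and expected utility is locally concave in every bounded direction. Examples show that neither can be omitted. If the utility is concave and $M_\pi$ has the usual quadratic variation, the second hypothesis is not needed and the proof is a single inequality.
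\end{abstract}

\maketitle

\section{Introduction: The market, the portfolio problem, the martingale criterion}

A default can destroy the value of a stock in an instant, and investors differ in how well they see it coming. For some of them the noises in the price need not be semimartingales. Di Nunno and Sjursen \cite{DS} therefore model the price with forward integrals. Their main result, \cite[Theorem 3.3]{DS}, is a martingale criterion for a portfolio to be locally optimal. We give a short and self-contained proof of this criterion, and correct the last of its three parts.

\medskip
On a complete probability space $(\Omega,\mathcal{A},\Prob)$, let $W$ be a Wiener process and $N$ an independent Poisson random measure with marks in $\Rr=\mathbb{R}\setminus\{0\}$. The compensator of $N$ is $\nu(dz)dt$, with $\int z^2\nu(dz)<\infty$, and $\tilde N$ is the compensated measure. Defaults are the jumps of a counting process $H$, which satisfies $\E[H(T)]<\infty$ and shares no jump time with $N$. On $[0,T]$ the market offers a bond with interest rate $\rho$ and a stock with
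\begin{equation*}
d^-S_1(t)=S_1(t-)\Big(\mu(t)dt+\sigma(t)d^-W(t)+\int_\Rr\theta(t,z)\tilde N(d^-t,dz)+\kappa(t)dH(t)\Big).
\end{equation*}
The coefficients are measurable and c\`agl\`ad in time, but need not be adapted. We assume that $\theta>-1$ and $\kappa\geq-1$, that $\sigma$, $\theta$ and $\ln(1+\theta)$ are forward integrable, and that
\begin{equation*}
\E\int_0^T\Big(|\mu|+\sigma^2+\int_\Rr\theta^2\,\nu(dz)\Big)ds<\infty .
\end{equation*}

The investor observes a right-continuous augmented filtration $\GG=(\mathcal{G}_t)$. Trading ends at a $\GG$-stopping time $\tau\leq T$, at the latest when $S_1$ reaches zero. Keeping the fraction $\pi$ of wealth in the stock until $\tau$ turns the capital $x_0>0$ into
\begin{align}
X_\pi:=x_0\exp\Big\{&\int_0^T\rho\,ds+\int_0^\tau\Big[(\mu-\rho)\pi-\tfrac12\sigma^2\pi^2+\int_\Rr\big(\ln(1+\pi\theta)-\pi\theta\big)\nu(dz)\Big]ds\nonumber\\
&+\int_0^\tau\pi\sigma\,d^-W+\int_0^\tau\!\!\int_\Rr\ln(1+\pi\theta)\tilde N(d^-s,dz)+\int_0^\tau\ln(1+\pi\kappa)dH\Big\}.
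\label{eq:X}
\end{align}
This is the variable $X_\pi(T)$ of \cite{DS}, and we take \eqref{eq:X} as its definition. The aim is to maximize $\E[U(X_\pi)]$ for a utility function $U$ on $(0,\infty)$.

\medskip
The criterion concerns a process $M_\pi$ and a measure $\Q_\pi$ built from $\pi$. It says that the martingale property of $M_\pi$ under $\Q_\pi$ is i) necessary for a local maximum and, given a concavity condition, ii) sufficient against elementary perturbations and iii) sufficient against all bounded perturbations when $M_\pi$ is adapted.

We prove i) and ii) under the printed hypotheses, with the definitions read as in Remark \ref{rem:conv}. We do not prove iii) as printed, because it is false. Its proof in \cite{DS} treats forward integrals against $M_\pi$ as It\^o integrals, and it applies concavity in directions where none was assumed. We prove iii) with these two steps stated as hypotheses. Examples \ref{ex:one} and \ref{ex:two} show that it fails if either is omitted.

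\medskip
The proof in \cite{DS} follows the perturbation method of Biagini and \O ksendal \cite{BO} and of Di Nunno, Meyer-Brandis, \O ksendal and Proske \cite{DMOP2}. See also \cite{CDR} for continuous prices and \cite[Section 4]{SDD} for a later use with default. One differentiates $X_{\pi+y\beta}$ in $y$ under the forward integrals in \eqref{eq:X}. This step is not carried out in \cite{DS}, and it needs care, since forward integrals have no dominated convergence theorem. For iii) one then approximates $\beta$ by elementary portfolios.

We replace the differentiation by the factorization
\begin{equation}\label{eq:factor}
1+(\pi+y\beta)r=(1+\pi r)\Big(1+y\,\frac{\beta r}{1+\pi r}\Big),
\end{equation}
applied to each relative jump $r$ of the stock. It shows that the forward integrals enter $\ln(X_{\pi+y\beta}/X_\pi)$ only as $y$ times a fixed random variable. What remains is a quadratic term and a series of terms of one sign. Parts i) and ii) then follow by calculus in one variable. For concave $U$, and $M_\pi$ with the usual quadratic variation, part iii) follows from the tangent line inequality.

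For general $U$, part iii) needs one more argument, which fills a gap in \cite{DS}. There $\int_0^T\beta\,dM_\pi$ is said to have mean zero because it is integrable. However, a bounded integrand can turn a martingale into a strict local martingale \cite{Low}. We obtain the mean zero by switching $\beta$ on and off.

\medskip
Several ingredients are known. The test portfolios in i) and ii) are those of \cite{BO,DS}. For semimartingales the ratio formula is a consequence of Yor's formula; see Karatzas and Kardaras \cite[Section 2.2 of the arXiv version]{KK}. Our observation is that it holds with no semimartingale or adaptedness assumption. Combining a supermartingale with the tangent line inequality is standard in convex duality, see e.g.\ \cite{KS}. The switching argument is an instance of the classical gliding hump method.

Section \ref{sec:forward} contains the facts on forward integrals, including the ratio formula. The criterion, its proof and the two examples are in Section \ref{sec:opt}.

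\section{Mathematical framework: Forward integrals and wealth ratios}\label{sec:forward}

The two forward integrals go back to \cite{RV} and \cite{DMOP1}. Let $\mathcal{S}^p$ be the Banach space of c\`adl\`ag processes $Y$, not necessarily adapted, for which $Y^*:=\sup_{t\leq T}|Y(t)|$ is in $L^p(\Prob)$. Its norm is $\|Y^*\|_{L^p}$. Fix compact sets $K_m\uparrow\Rr$.

\begin{definition}\label{def:forward}
A process or random field $f$ is \emph{forward integrable} with respect to $W$ or $\tilde N$ if the corresponding limit exists:
\begin{align*}
\int_0^tf\,d^-W&:=\lim_{\epsilon\downarrow0}\int_0^tf(s)\frac{W(s+\epsilon)-W(s)}{\epsilon}\,ds&&\text{in }\mathcal{S}^1,\\
\int_0^t\!\!\int_\Rr f\,\tilde N(d^-s,dz)&:=\lim_{m\to\infty}\int_0^t\!\!\int_{K_m}f(s,z)\,\tilde N(ds,dz)&&\text{in }\mathcal{S}^2.
\end{align*}
\end{definition}

The approximations are pathwise integrals. So forward integrals are linear, and multiplying $f$ by $\alpha\ind_{(t,u]}$, with $\alpha$ a bounded random variable, gives $\alpha$ times the increment over $(t,u]$. The next lemma allows infinitely many intervals. It is used only in the last case of the theorem.

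\begin{lemma}\label{lem:switch}
Let $f$ be forward integrable with respect to $\tilde N$, or with respect to $W$ and with $\E\int_0^Tf^2ds<\infty$. There are numbers $\eta_n\in(0,2^{-n}]$ with the following property. If $\tau_1\leq\tau_2\leq\dots\leq T$ are random times with $\Prob(\tau_n<T)\leq\eta_n$, and
\begin{equation}\label{eq:chi}
\chi:=\sum_{n\geq1}(-1)^{n+1}\ind_{(\tau_n,T]},
\end{equation}
then $\chi f$ is forward integrable.
\end{lemma}

\begin{proof}
Let $I_k$ be the approximations for $f$, where $k=m$ and $p=2$, or $k=\epsilon\in(0,1]$ and $p=1$. The variables $(I_k^*)^p$ are uniformly integrable. Indeed, they converge in $L^1$, and for $\epsilon\geq\epsilon_0$ we have the integrable bound $I_\epsilon^*\leq2\epsilon_0^{-1}\sup_{t\leq T+1}|W(t)|\int_0^T|f|ds$. Choose $\eta_n$ so that $\Prob(B)\leq\eta_n$ implies $\|\ind_BI_k^*\|_{L^p}\leq2^{-n}$ for all $k$. The approximations for $\chi f$ are
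\begin{equation*}
\sum_{n\geq1}(-1)^{n+1}\big(I_k(t)-I_k(t\wedge\tau_n)\big).
\end{equation*}
The $n$-th term converges in $\mathcal{S}^p$ and has norm at most $2^{1-n}$ for every $k$. Hence the sum converges too.
\end{proof}

\subsection{The ratio formula}

For c\`agl\`ad processes $\pi$ and $\beta$ put
\begin{align}
D_\pi(\beta):={}&\int_0^\tau\beta\Big[\mu-\rho-\pi\sigma^2-\int_\Rr\frac{\pi\theta^2}{1+\pi\theta}\nu(dz)\Big]ds+\int_0^\tau\beta\sigma\,d^-W\nonumber\\
&+\int_0^\tau\!\!\int_\Rr\frac{\beta\theta}{1+\pi\theta}\tilde N(d^-s,dz)+\int_0^\tau\frac{\beta\kappa}{1+\pi\kappa}dH.
\label{eq:D}
\end{align}
We call \eqref{eq:X} or \eqref{eq:D} \emph{defined} if $1+\pi\theta$ and $1+\pi\kappa$ are positive, the forward integrals exist, and the other integrals converge absolutely.

Let $r_s$ be the relative jump of the stock at time $s$. It equals $\theta(s,z)$ if $N$ has an atom at $(s,z)$, it equals $\kappa(s)$ if $H$ jumps at $s$, and it is zero otherwise. Set $j_s:=\beta(s)r_s/(1+\pi(s)r_s)$ and
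\begin{equation}\label{eq:L}
L(y):=yD_\pi(\beta)-\frac{y^2}{2}\int_0^\tau\beta^2\sigma^2ds-\sum_{s\leq\tau}\big[yj_s-\ln(1+yj_s)\big].
\end{equation}

\begin{lemma}\label{lem:ratio}
Suppose that $X_{\pi+y\beta}$ and $D_{\pi+y\beta}(\beta)$ are defined for $|y|<\delta$. Then $L$ is a.s.\ finite and differentiable on $(-\delta,\delta)$, and for each $|y|<\delta$,
\begin{equation}\label{eq:ratio}
X_{\pi+y\beta}=X_\pi e^{L(y)},\qquad D_{\pi+y\beta}(\beta)=L'(y)\qquad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\theta=0$ for $z\notin K_m$, so that there are finitely many jumps. With the linear map $\ell(\phi):=\int_0^\tau\phi\,[\mu-\rho-\int\theta\,\nu(dz)]ds+\int_0^\tau\phi\sigma\,d^-W$, the definitions read
\begin{align*}
\ln X_\phi&=\ln x_0+\int_0^T\rho\,ds+\ell(\phi)-\frac12\int_0^\tau\phi^2\sigma^2ds+\sum_{s\leq\tau}\ln\big(1+\phi(s)r_s\big),\\
D_\phi(\beta)&=\ell(\beta)-\int_0^\tau\phi\beta\sigma^2ds+\sum_{s\leq\tau}\frac{\beta(s)r_s}{1+\phi(s)r_s}.
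\end{align*}
Subtract the values at $\phi=\pi$ from those at $\phi=\pi+y\beta$ and use \eqref{eq:factor}. This gives \eqref{eq:ratio}.

In general, apply this to $\theta\ind_{K_m}$ and let $m\to\infty$. The variables $\ln X_\phi$ and $D_\phi(\beta)$ converge in probability, by Definition \ref{def:forward}. The series in \eqref{eq:L} has nonnegative terms, so its truncations increase to it. This proves the first identity, and shows that $L(y)$ is a.s.\ finite for each $y$.

As $1+yj_s>0$ for all rational $|y|<\delta$, we have $|j_s|\leq1/\delta$. Since $u-\ln(1+u)\geq u^2/4$ for $|u|<1$, finiteness of $L(\delta/2)$ gives $\sum j_s^2<\infty$. So the differentiated series $\sum yj_s^2/(1+yj_s)$ converges absolutely and locally uniformly on $(-\delta,\delta)$. Hence $L$ is differentiable, and the second identity also passes to the limit.
\end{proof}

\section{Optimization problem: the criterion for local maxima}\label{sec:opt}

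We use the portfolios, the notion of optimality and the integrability assumption of \cite{DS}.

\begin{definition}\label{def:adm}
A c\`agl\`ad $\GG$-adapted process $\pi$ is \emph{admissible}, written $\pi\in\AG$, if
\begin{enumerate}
\item[i)] $1+\pi\kappa$ and $1+\pi\theta$ are bounded below by a positive constant,
\item[ii)] $\E\int_0^T\big(|(\mu-\rho)\pi|+\pi^2\sigma^2+\int_\Rr\pi^2\theta^2\nu(dz)\big)ds<\infty$,
\item[iii)] $\pi\sigma$ is forward integrable with respect to $W$, and $\pi\theta$, $\ln(1+\pi\theta)$ and $\pi\theta/(1+\pi\theta)$ are forward integrable with respect to $\tilde N$.
\end{enumerate}
We write $\AG^e$ for the \emph{elementary} admissible portfolios. These are the finite sums $\sum_i\alpha_i\ind_{(t_i,t_{i+1}]}$ in $\AG$ with deterministic times $t_i$ and bounded $\mathcal{G}_{t_i}$-measurable $\alpha_i$.
\end{definition}

\begin{definition}
Given $\pi\in\AG$, put $J_\beta(y):=\E[U(X_{\pi+y\beta})]$. We call $\pi$ a \emph{local maximum} if $J_\beta$ has a local maximum at $0$ for every bounded $\beta\in\AG$. We call it a \emph{weak local maximum} if this holds for every $\beta\in\AG^e$.
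\end{definition}

\noindent\textbf{Assumption \aui.} The portfolio $\pi\in\AG$ satisfies:
\begin{enumerate}
\item[i)] $U(X_\pi)$ is integrable,
\item[ii)] $c:=\E[U'(X_\pi)X_\pi]$ lies in $(0,\infty)$,
\item[iii)] for each bounded $\beta\in\AG$ there is $\delta>0$ such that the variables
\begin{equation}\label{eq:ui}
U'(X_{\pi+y\beta})\,X_{\pi+y\beta}\,D_{\pi+y\beta}(\beta),\qquad|y|<\delta,
\end{equation}
are defined and uniformly integrable.
\end{enumerate}

\smallskip
The variable $D_{\pi+y\beta}(\beta)$ is called $\Psi(y,\beta,\pi)$ in \cite{DS}. The process and the measure of \cite[(3.7), (3.8)]{DS} are
\begin{equation*}
M_\pi(t):=D_\pi(\ind_{(0,t]}),\qquad d\Q_\pi:=c^{-1}U'(X_\pi)X_\pi\,d\Prob .
\end{equation*}
Thus $D_\pi(\beta)$ is the forward integral of $\beta$ against $M_\pi$, taken term by term. We say that $M_\pi$ has the \emph{martingale property} under $(\Q_\pi,\GG)$ if $\E_{\Q_\pi}[M_\pi(u)-M_\pi(t)\mid\mathcal{G}_t]=0$ for $0\leq t<u\leq T$. This does not require $M_\pi$ to be adapted.

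\begin{remark}\label{rem:conv}
We fix the reading of three points in the setting of \cite{DS}.
\begin{enumerate}
\item[(1)] The portfolios $\frac12\ind_A\ind_{(t,u]}$ with $A\in\mathcal{G}_t$ are assumed admissible, as they are in \cite{DS} (see the note after Definition 3.1 there).
\item[(2)] The martingale property is written in \cite{DS} for $t>0$, but it is applied to elementary portfolios starting at $t=0$. We include $t=0$.
\item[(3)] The Poisson forward integral is defined in \cite{DS} at fixed times, but it is evaluated at $\tau$ and used as an integrator. We therefore take its limit uniformly in time, as \cite{DS} does for $W$. Parts i) and ii) below need only convergence in probability at the times $t\wedge\tau$.
\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:main}
Let $U$ be increasing and differentiable, and let $\pi\in\AG$ satisfy \aui.
\begin{enumerate}
\item[i)] If $\pi$ is a local maximum, or just a weak one, then $M_\pi$ has the martingale property under $(\Q_\pi,\GG)$.
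\item[ii)] If $M_\pi$ has this property and $J_\beta$ is concave near $0$ for every $\beta\in\AG^e$, then $\pi$ is a weak local maximum.
\item[iii)] Let $M_\pi$ be a $(\Q_\pi,\GG)$-martingale whose forward integrals are It\^o integrals, that is,
\begin{equation}\label{eq:ito}
D_\pi(\beta)=\int_0^T\beta\,dM_\pi\quad\Q_\pi\text{-a.s., for every bounded }\beta\in\AG.
\end{equation}
Then $\pi$ is a local maximum in each of the following cases:
\begin{enumerate}
\item[a)] $U$ is concave, and the continuous part of the quadratic variation of $M_\pi$ is $[M_\pi]^c(t)=\int_0^{t\wedge\tau}\sigma^2ds$;
\item[b)] $J_\beta$ is concave near $0$ for every bounded $\beta\in\AG$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Case b) is the statement that the argument in \cite{DS} addresses, and its concavity hypothesis is the one printed in \cite[Theorem 4.1]{DS}. Case a) is an addition.

We use three textbook facts. The first is \cite[Theorem 7.21]{Rud}. The others follow from the Dol\'eans-Dade formula and from Davis's inequality; see \cite[Chapters II and IV]{Pro}.
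\begin{enumerate}
\item[(F1)] An everywhere differentiable function on a compact interval, with integrable derivative, satisfies the fundamental theorem of calculus.
\item[(F2)] If $Y$ is a local martingale with $Y(0)=0$ and $\Delta Y>-1$, then $\mathcal{E}(Y)=e^{Y-[Y]^c/2}\prod(1+\Delta Y)e^{-\Delta Y}$ is a positive local martingale. Hence $\mathcal{E}(Y)(T)$ has mean at most $1$.
\item[(F3)] If $Y$ is a martingale with $Y^*$ integrable, and $\beta$ is bounded and predictable, then $\int\beta\,dY$ is a martingale.
\end{enumerate}

\begin{proof}
Write $M$, $\Q$, $D$ for $M_\pi$, $\Q_\pi$, $D_\pi$, and let $\beta\in\AG$ be bounded. By Lemma \ref{lem:ratio}, the derivative $G(y)$ of $y\mapsto U(X_\pi e^{L(y)})$ is a version of \eqref{eq:ui}. It is bounded in $L^1(\Prob)$, hence a.s.\ integrable in $y$. By (F1),
\begin{equation*}
\frac{U(X_\pi e^{L(y)})-U(X_\pi)}{y}=\frac1y\int_0^yG(v)\,dv .
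\end{equation*}
The left side tends to $G(0)$ a.s.\ as $y\to0$. The right sides are averages of a uniformly integrable family, so they are uniformly integrable. Therefore
\begin{equation}\label{eq:der}
D(\beta)\in L^1(\Q)\qquad\text{and}\qquad J_\beta'(0)=c\,\E_\Q[D(\beta)].
\end{equation}

\medskip\noindent\textbf{Part i).}
Take $\beta=\frac12\ind_A\ind_{(t,u]}$ with $A\in\mathcal{G}_t$. Then $0=J'_\beta(0)=\frac c2\,\E_\Q[\ind_A(M(u)-M(t))]$.

\medskip\noindent\textbf{Part ii).}
For elementary $\beta$, the variable $D(\beta)=\sum_i\alpha_i(M(t_{i+1})-M(t_i))$ has $\Q$-mean zero. So $J_\beta'(0)=0$, and concavity makes $0$ a local maximum of $J_\beta$.

\medskip\noindent\textbf{Part iii), case a).}
The limits in Definition \ref{def:forward} are uniform, so $M$ is c\`adl\`ag and $\beta(s)\Delta M(s)=j_s$ for $s\leq\tau$. By the hypotheses, \eqref{eq:L} now says that $e^{L(y)}=\mathcal{E}(y\int\beta\,dM)(T)$ $\Q$-a.s. The tangent line inequality and (F2) give
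\begin{equation*}
J_\beta(y)-J_\beta(0)\leq\E\big[U'(X_\pi)(X_{\pi+y\beta}-X_\pi)\big]=c\,\big(\E_\Q[e^{L(y)}]-1\big)\leq0 .
\end{equation*}

\medskip\noindent\textbf{Part iii), case b).}
By \eqref{eq:der} and concavity, it suffices to show that $a:=\E_\Q[D(\beta)]$ is zero. Put
\begin{equation*}
\tau_n:=\inf\{t:|M(t)|>n\}\wedge T,\qquad B_n:=\{\tau_n<T\},\qquad\xi_n:=\int_{(\tau_n,T]}\beta\,dM .
\end{equation*}
The paths of $M$ are bounded, so $B_n$ decreases to a $\Prob$-null set. The martingale $M$ stopped at $\tau_n$ is dominated by $n+|M(\tau_n)|\in L^1(\Q)$. Hence $\E_\Q[\xi_n]=a$ for all $n$, by (F3) and \eqref{eq:ito}. Also $\xi_n=0$ outside $B_n$.

Choose a subsequence inductively, and relabel it, so that
\begin{equation*}
\E_\Q\big[(|\xi_1|+\dots+|\xi_{n-1}|)\ind_{B_n}\big]\leq1/n
\end{equation*}
and so that Lemma \ref{lem:switch} applies to the four integrands that Definition \ref{def:adm} iii) attaches to $\beta$. The process $\chi$ in \eqref{eq:chi} is adapted, c\`agl\`ad and $\{0,1\}$-valued. Passing from $\beta$ to $\chi\beta$ multiplies those four integrands by $\chi$, so $\chi\beta\in\AG$. By \eqref{eq:der} and \eqref{eq:ito},
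\begin{equation*}
D(\chi\beta)=\xi_1-\xi_2+\xi_3-\dots\in L^1(\Q).
\end{equation*}
Outside $B_{n+1}$ this sum stops at $\xi_n$. Consequently
\begin{equation*}
|\xi_n|\leq\big(|D(\chi\beta)|+|\xi_1|+\dots+|\xi_{n-1}|\big)\ind_{B_n}+|\xi_n|\ind_{B_{n+1}},
\end{equation*}
and $|a|\leq\E_\Q|\xi_n|\leq\E_\Q[|D(\chi\beta)|\ind_{B_n}]+2/n\to0$.
\end{proof}

\subsection{Two examples on the hypotheses of part iii)}

The printed version of part iii) assumes neither \eqref{eq:ito} nor concavity of $U$, and it asks for concavity of $J_\beta$ only for elementary $\beta$. Both examples satisfy all of its hypotheses and violate its conclusion. They are not used in the proof above.

\begin{example}[Condition \eqref{eq:ito} cannot be omitted]\label{ex:one}
Take $T=\tau=x_0=1$, $U=\ln$, $\pi=0$, $H=0$ and $\rho=\mu=\sigma=\kappa=0$. The filtration is arbitrary; with $\mathcal{G}_t=\mathcal{A}$, every process is adapted. Let $\nu(dz)=z^{-2}\ind_{(0,1)}(z)dz$ and $K_m=\{8^{-m}\leq|z|\leq m\}$. Put $V_m=[8^{-m},8^{1-m})$ and $g_m(t)=2^m\cos(4^mt)$ for $m\geq1$, and $g_0=0$. Define
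\begin{equation*}
\theta(t,z)=\sum_{m\geq1}\frac{g_{m-1}(t)-g_m(t)}{\nu(V_m)}\ind_{V_m}(z),
\end{equation*}
except that $\theta(\cdot,z)=0$ when $z$ is one of the countably many marks of $N$ on $[0,1]$. On $V_m$ we have $|\theta|\leq\frac37\,4^{1-m}$, and $\nu(V_m)=7\cdot8^{m-1}$. So $\theta^2$ has a deterministic $\nu$-integrable bound.

Since $\theta$ vanishes at the atoms of $N$, only the compensator contributes to the Poisson integrals. The nonlinear terms in \eqref{eq:X} and \eqref{eq:D} are $O(\theta^2)$, so their integrals converge absolutely, and they cancel. For bounded $\beta\in\AG$ and small $y$ this leaves
\begin{equation*}
\ln X_{y\beta}=yD_0(\beta),\qquad D_{y\beta}(\beta)=D_0(\beta)=\lim_{m\to\infty}\int_0^1\beta g_m\,ds\in L^2(\Prob).
\end{equation*}
Thus \aui{} holds, $\Q_0=\Prob$, and every $J_\beta$ is linear. Moreover $M_0(t)=\lim_m2^{-m}\sin(4^mt)=0$ is a martingale. So both a) and b) hold.

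Now take $\beta(t)=\sum_{k\geq1}2^{-k}\cos(4^kt)$. For $k\neq m$ we have $|\int_0^t\cos(4^ks)\cos(4^ms)ds|\leq\frac43\,4^{-m}$. Hence
\begin{equation*}
\int_0^t\beta g_m\,ds=t/2+O(2^{-m})\quad\text{uniformly in }t.
\end{equation*}
So $\beta$ is bounded and admissible, and $J_\beta(y)=y/2$. The portfolio $\pi=0$ is not a local maximum.
\end{example}

\begin{example}[Concavity in elementary directions is not enough]\label{ex:two}
Let $\zeta$ be exponential with mean $1$, let $H(t)=\ind_{\{\zeta\leq t\}}$, and let $\GG$ be generated by $H$. Take
\begin{equation*}
T=1,\quad\tau=\zeta\wedge1,\quad\sigma=\theta=0,\quad\kappa=-1,\quad\mu=1,\quad\rho(t)=-\ind_{\{t\leq\zeta\}},\quad x_0=2,\quad\pi=\tfrac12 .
\end{equation*}
Then $X_\pi=2-H(1)$, and $M_\pi(t)=2(t\wedge\zeta-H(t))$ is a $\Prob$-martingale. Put $p=\Prob(\zeta>1)$ and $q=1-p$. Choose a smooth increasing $U$ such that, for $z$ near $1$,
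\begin{equation*}
U(z)=z-q(z-1)^2,\qquad U(2z)=1+z+p(z-1)^2+(z-1)^3 .
\end{equation*}
Then $U'(X_\pi)X_\pi=1$, so $\Q_\pi=\Prob$. Assumption \aui{} holds by boundedness, and \eqref{eq:ito} holds because all integrals are pathwise.

For bounded $\beta\in\AG$, the process $2\beta$ agrees up to time $\zeta$ with a deterministic function $b$. Let $B(t)=\int_0^tb\,ds$ and $u_y=e^{yB(1)}-1$. The ratio $Z_y=X_{\pi+y\beta}/X_\pi$ equals $e^{yB(\zeta)}(1-yb(\zeta))$ on $\{\zeta\leq1\}$ and $1+u_y$ on $\{\zeta>1\}$. Direct integration gives $\E[Z_y]=1$, so $\E[Z_y-1\mid\zeta\leq1]=-pu_y/q$. For small $y$ it follows that
\begin{equation*}
J_\beta(y)-J_\beta(0)=p\,u_y^3-q^2\operatorname{Var}(Z_y\mid\zeta\leq1).
\end{equation*}
This is a smooth function of $y$, and $Z_y=1+y(B-b)(\zeta)+O(y^2)$ on $\{\zeta\leq1\}$.

If $\beta$ is elementary, then $b$ is a step function. Either $b=0$ a.e.\ and $J_\beta$ is constant, or $B-b$ has nonzero slope on some interval and $J_\beta''(0)<0$. In both cases $J_\beta$ is concave near $0$.

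For the admissible direction $\beta(t)=e^t/4$, however, $B-b$ is constant. The variance is then $O(y^4)$, while $u_y\sim(e-1)y/2$. So $J_\beta(y)>J_\beta(0)$ for small $y>0$, and $\pi$ is not a local maximum.
\end{example}

\end{document}
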